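# A Nearest-Point Proof of the Dominating Set Theorem for Second-Order Stochastic Dominance

Claude

*Autonomous unpublished manuscript*

This paper gives a short, self-contained proof of the central theorem of Kuosmanen (2004). With finitely many equally likely states, a return vector dominates a given one by second-order stochastic dominance exactly when it lies above an average of permutations of that vector and is not itself such a permutation. We show that the *nearest* average always serves. The proof works directly from the definition of dominance, by swapping two returns and evaluating one shortfall. It uses no induction, no separation or duality theorem, and no result on majorization. We also derive the associated efficiency tests. The published exact second-order test holds for all compact market sets if and only if no two neighboring return values of the evaluated portfolio are both repeated, and a small modification removes this restriction.

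*Key words:* stochastic dominance; portfolio efficiency; majorization; doubly stochastic matrices; least squares

## 1. Introduction

First- and second-order stochastic dominance (FSD and SSD) compare distributions of returns, whereas diversification acts on returns state by state. Kuosmanen (2004) connected the two by describing all return vectors that dominate a given vector $y_0$ when there are $T$ equally likely states. We refer to his theorems as K1, K2, and so on. The central one is K3: a vector $y$ dominates $y_0$ by SSD if and only if $y\ge Wy_0$ for some doubly stochastic matrix $W$ and $y$ is not a permutation of $y_0$. All of his SSD tests rest on it.

The published proof restates dominance in terms of ranked partial sums (K1) and then cites Hardy et al. (1934), whose theorem contains the difficulty. There are three standard ways to prove that theorem.

- One can construct $W$ by an induction on pairwise transfers, as Hardy et al. did. Garcia et al. (2026) give a recent account.
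- One can separate $y$ from a convex set and sum by parts, following Rado (1952).
- One can apply Farkas' lemma and build a utility function from the multipliers, as in the short proof by Armbruster (2016) of the theorem of Strassen (1965).

See Mirsky (1958) and Marshall et al. (2011) for further proofs and history.

Our aim is a proof with fewer ingredients than any of these. Among all averages of permutations of $y_0$, take the one nearest to $y$, and suppose that it exceeds $y$ in some states. Every permutation in the average must then place its lowest returns in those states, since otherwise a swap would bring the average nearer. So $y$ earns less in those states than $y_0$ earns in equally many of its worst states, which SSD forbids.

The devices in this argument come from three bodies of earlier work. First, taking a nearest point is the usual opening of the proof of the separation theorem, and the description by averages of permutations is Rado's. Second, and closest, Fujishige (1980) showed that the level sets of the minimum-norm point of a polymatroid base polytope are tight. Our swap step is an instance of his principle, carried out on a mixture of orderings as in the algorithms of Schrijver (2000) and Iwata et al. (2001). Third, least-squares projections in convex order are studied by Alfonsi et al. (2020) and Backhoff-Veraguas et al. (2020). The latter authors analyze the projection by an exchange argument, taking Strassen's theorem as known. Our contribution is to observe that the swap alone proves K3 from the definition of SSD, with unequal means and ties included. No result from these works is used in our proofs.

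Section 2 fixes notation, and §3 characterizes the dominating sets. Section 4 derives the tests K4–K6, the last of which needs a correction for ties. Section 5 compares the proof with earlier ones, and §6 concludes. Proofs of the theorems are in Appendix 1 and examples in Appendix 2.

## 2. Preliminaries

The states $\tau=\{1,\dots,T\}$ are equally likely. A *return profile* is any vector $y\in\mathbb R^T$, and $\bar y$ denotes its mean. Vector inequalities are componentwise, $\|\cdot\|$ is the Euclidean norm, and $s^+=\max\{s,0\}$. The distribution function and the *total shortfall* of $y$ are

$$H_y(r)=\frac{\#\{t\in\tau: y_t\le r\}}{T},\qquad L_y(r)=\sum_{t\in\tau}(r-y_t)^+=T\int_{-\infty}^r H_y(s)\,ds .$$

**Definition 1.** Profile $y$ *dominates* $y_0$ by FSD if $H_y(r)\le H_{y_0}(r)$ for all $r\in\mathbb R$, with strict inequality for some $r$. It dominates $y_0$ by SSD if the same holds with $L$ in place of $H$. The sets of such profiles are the *dominating sets* $\Delta_1(y_0)$ and $\Delta_2(y_0)$.

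**Definition 2.** A *market set* is a compact set $\Psi\subset\mathbb R^T$ containing $y_0$. Profile $y_0$ is FSD (SSD) *efficient* in $\Psi$ if $\Psi$ does not meet $\Delta_1(y_0)$ (respectively, $\Delta_2(y_0)$).

These agree with Kuosmanen's definitions for empirical distributions. His market sets are linear images of closed and bounded sets of portfolio weights, and so are compact. The strict inequality in Definition 1 serves only to exclude permutations:

**Lemma 1.** *Each of the identities $H_y=H_{y_0}$ and $L_y=L_{y_0}$ holds if and only if $y$ is a permutation of $y_0$.*

*Proof.* Neither function depends on the order of the entries. Conversely, the right derivative of $L_y$ is $TH_y$, and the jump of $TH_y$ at $r$ counts the entries equal to $r$. □

## 3. Dominating Sets

Let $\Xi$ be the set of doubly stochastic $T\times T$ matrices, that is, nonnegative matrices with all row and column sums equal to one. Let $\Pi\subset\Xi$ be the set of permutation matrices, and write $\Pi y_0=\{Py_0:P\in\Pi\}$. The first-order case needs only sorting, and we include it for completeness.

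**Theorem 1 (K2).** *For every $y_0\in\mathbb R^T$,*
$$\Delta_1(y_0)=\{y: y\ge Py_0\text{ for some }P\in\Pi\}\setminus\Pi y_0 .$$

For the second-order case, let $C(y_0)$ be the set of weighted averages of permutations of $y_0$, that is, the convex hull of $\Pi y_0$. This set is compact, so it contains a point nearest to any given $y$.

**Theorem 2.** *Let $y,y_0\in\mathbb R^T$, and let $z$ be a point of $C(y_0)$ nearest to $y$. The following are equivalent:*

(i) $L_y(r)\le L_{y_0}(r)$ *for all* $r\in\mathbb R$;

(ii) $y\ge z$;

(iii) $y\ge Wy_0$ *for some* $W\in\Xi$.

Removing the permutations of $y_0$ gives the main theorem, both in its matrix form and in terms of averages.

**Theorem 3 (K3).** *For every $y_0\in\mathbb R^T$,*
$$\begin{aligned}\Delta_2(y_0)&=\{y: y\ge Wy_0\text{ for some }W\in\Xi\}\setminus\Pi y_0\\ &=\{y: y\ge x\text{ for some }x\in C(y_0)\}\setminus\Pi y_0 .\end{aligned}$$

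When (i) fails, the proof also locates a violation. If $z$ exceeds $y$ in $m$ states, then (i) fails at the $m$th smallest return of $y_0$. Example 1 in Appendix 2 illustrates both outcomes.

## 4. Efficiency Tests

We write Kuosmanen's programs in terms of return profiles. Throughout, $\Psi$ is the market set over which they range, with $y_0$ included.

### 4.1. Exact FSD Test

Define
$$\theta_1=\max\{\bar y-\bar y_0: y\in\Psi,\ P\in\Pi,\ y\ge Py_0\}.$$

**Theorem 4 (K4).** *Profile $y_0$ is FSD efficient in $\Psi$ exactly when $\theta_1=0$.*

### 4.2. Necessary SSD Test

Define
$$\theta_2^n=\max\{\bar y-\bar y_0: y\in\Psi,\ W\in\Xi,\ y\ge Wy_0\}.$$
K5 states that SSD efficiency requires $\theta_2^n=0$. The next theorem adds what this condition leaves out.

**Theorem 5.** *Profile $y_0$ is SSD efficient in $\Psi$ if and only if $\theta_2^n=0$ and every profile $Wy_0\in\Psi$ with $W\in\Xi$ is a permutation of $y_0$.*

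### 4.3. Sufficient SSD Test

After its slack variables are eliminated, Kuosmanen's second statistic is
$$\theta_2^s=\min\Big\{\sum_{i,j}\big|W_{ij}-\tfrac12\big| : W\in\Xi,\ Wy_0\in\Psi\Big\}.$$
For $k\ge2$, let $d_{0k}$ be the number of values that occur exactly $k$ times in $y_0$. K6 asserts that SSD efficiency is equivalent to
$$\theta_2^n=0\quad\text{and}\quad\theta_2^s=\frac{T^2}{2}-\sum_{k\ge2}k\,d_{0k}.\tag{1}$$
(The printed sum starts at $k=1$, but the accompanying proof does not count an unrepeated value as a tie.)

This assertion is false in general, as Example 2 in Appendix 2 shows. It can be repaired by pooling the columns of $W$ that belong to equal returns. Let $c_1<\dots<c_K$ be the distinct entries of $y_0$, with multiplicities $n_1,\dots,n_K$, and put $c=(c_1,\dots,c_K)'$. Call a nonnegative $T\times K$ matrix $V$ *admissible* if each row sums to one, each column $h$ sums to $n_h$, and $Vc\in\Psi$. Define
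$$\tilde\theta_2^s=\min\Big\{\sum_{i,h}\big|V_{ih}-\tfrac12\big| : V\text{ admissible}\Big\}.$$
This is a linear program when $\Psi$ is a polytope, and it equals $\theta_2^s$ when there are no ties.

**Theorem 6.** *For every $y_0$ and every market set $\Psi$, profile $y_0$ is SSD efficient if and only if $\theta_2^n=0$ and $\tilde\theta_2^s=TK/2$.*

The original test has the following exact scope.

**Theorem 7.** *Condition (1) is always necessary for SSD efficiency. For a given $y_0$, it is sufficient in every market set if and only if there is no $h$ with both $n_h\ge2$ and $n_{h+1}\ge2$.*

## 5. Comparison with Earlier Proofs

The hard implication leads from the shortfall inequalities to an average of permutations lying below $y$. The classical arguments can be written briefly once their prerequisites are granted, so Table 1 lists everything each one needs.

**Table 1. Ingredients of the Hard Implication**

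| Route | SSD first restated through | General fact used | Remaining steps |
|---|---|---|---|
| Transfers | Ranked partial sums | Induction | Choose a pair and a transfer size; check that all partial-sum inequalities survive; show termination; compose the transfers |
| Separation | Ranked partial sums | Separation theorem | Show that the normal is nonnegative; sort it; sum by parts over all ranks |
| Duality | All increasing concave utilities | Farkas' lemma | Build a utility from the multipliers; decompose $W$ by the theorem of Birkhoff (1946) |
| This paper | No restatement | A minimum on a compact set is attained | Swap two returns; evaluate one shortfall |

The separation route is the nearest to ours. Written out in full, it also selects a nearest point and perturbs it. It thereby obtains a price vector, which must still be decomposed by summation by parts and related back to Definition 1. Perturbing by a swap yields a set of states instead, and that set exhibits the violated shortfall inequality at once. The proof is simpler in this sense: it keeps the first step of the separation route and reduces the rest to one line.

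The older routes have other merits. Transfers give a finite construction, and duality extends to vector-valued outcomes.

## 6. Concluding Remarks

With finitely many equally likely states, one least-squares problem decides SSD. A profile that is not a permutation of $y_0$ dominates $y_0$ exactly when it lies above its nearest point in $C(y_0)$. This gives K3 at full strength. The tests K4 and K5 hold as published. K6 holds under the restriction in Theorem 7, and without restriction once tied columns are pooled. We have not treated Kuosmanen's alternative necessary test K7 or questions of statistical inference.

## Appendix 1. Proofs of the Theorems

**Proof of Theorem 1.** By Lemma 1, it suffices to show that $H_y\le H_{y_0}$ if and only if $y\ge Py_0$ for some $P\in\Pi$. If $y\ge Py_0$, then $H_y\le H_{Py_0}=H_{y_0}$. Conversely, let $H_y\le H_{y_0}$. Label the states so that $y$ is nondecreasing, and let $v$ be the nondecreasing permutation of $y_0$. If $v_t>y_t$ for some $t$, then $H_y(y_t)\ge t/T>H_{y_0}(y_t)$, a contradiction. Hence $y\ge v$. □

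**Proof of Theorem 2.** (i) ⇒ (ii). Write $z=\sum_v p_v v$, where the $v$ are permutations of $y_0$ and the weights $p_v$ are positive and sum to one. Put $g=z-y$, and suppose that $A=\{t:g_t>0\}$ has $m\ge1$ elements.

Each $v$ in the sum satisfies $v_i\le v_j$ for all $i\in A$ and $j\notin A$. Otherwise, move a little weight from $v$ to the permutation obtained by swapping $v_i$ and $v_j$. This lowers $z_i$ and raises $z_j$ by the same small $\varepsilon>0$, and so changes $\|z-y\|^2$ by $2\varepsilon(\varepsilon-g_i+g_j)$. Since $g_i>0\ge g_j$, the change is negative for small $\varepsilon$, contrary to the choice of $z$.

Let $r$ be the $m$th smallest entry of $y_0$, counted with multiplicity. Each $v$ is therefore at most $r$ on $A$ and at least $r$ off $A$, so $L_{y_0}(r)=\sum_{t\in A}(r-v_t)$. Averaging over $v$ gives
$$L_{y_0}(r)=\sum_{t\in A}(r-z_t)<\sum_{t\in A}(r-y_t)\le L_y(r),$$
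which contradicts (i). Hence $A$ is empty.

(ii) ⇒ (iii). A weighted average of permutation matrices is doubly stochastic.

(iii) ⇒ (i). The rows of $W$ sum to one, so
$$r-y_i\le\sum_jW_{ij}(r-y_{0j})\le\sum_jW_{ij}(r-y_{0j})^+ .$$
The right side is nonnegative, so it also bounds $(r-y_i)^+$. Sum over $i$, using that the columns of $W$ sum to one. □

**Proof of Theorem 3.** By Lemma 1, $\Delta_2(y_0)$ consists of the profiles outside $\Pi y_0$ that satisfy (i). The first equality is then the equivalence of (i) and (iii). For the second, (ii) implies $y\ge x$ for some $x\in C(y_0)$, and this in turn implies (iii). □

**Proof of Theorem 4.** Let $y\ge Py_0$. Then either $y=Py_0$, or $\bar y>\bar y_0$ and so $y\notin\Pi y_0$. By Theorem 1, a feasible $y$ dominates $y_0$ exactly when its objective value is positive, and every dominating $y\in\Psi$ is feasible. The value zero is attained at $y_0$. □

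**Proof of Theorem 5.** Since $y_0$ is feasible, $\theta_2^n\ge0$. If $\theta_2^n>0$, a maximizer is not a permutation of $y_0$, so it dominates $y_0$ by Theorem 3. Now let $\theta_2^n=0$. Since $Wy_0$ has mean $\bar y_0$, any $y\in\Psi$ with $y\ge Wy_0$ equals $Wy_0$. By Theorem 3, $\Psi\cap\Delta_2(y_0)$ then consists of the profiles $Wy_0\in\Psi$ outside $\Pi y_0$. □

**Proof of Theorem 6.** If $W\in\Xi$ and $Wy_0\in\Psi$, then $V_{ih}=\sum_{j:\,y_{0j}=c_h}W_{ij}$ is admissible and $Vc=Wy_0$. Every admissible $V$ arises in this way, from
$$W_{ij}=V_{ih}/n_h\quad\text{whenever } y_{0j}=c_h.\tag{2}$$

Put $x=Vc$. If $V$ is binary, that is, has only entries 0 and 1, then $x$ contains each $c_h$ exactly $n_h$ times and is a permutation of $y_0$. Conversely, the row and column sums give
$$\|y_0\|^2-\|x\|^2=\sum_{i,h}V_{ih}(c_h-x_i)^2 .$$
If $x$ is a permutation of $y_0$, the left side vanishes. Each row of $V$ then has a single nonzero entry, so $V$ is binary. Theorem 5 therefore reads
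$$y_0\text{ is SSD efficient}\iff\theta_2^n=0\text{ and every admissible }V\text{ is binary}.\tag{3}$$
Finally, $|V_{ih}-\frac12|\le\frac12$, with equality exactly at 0 and 1. So every admissible $V$ is binary if and only if $\tilde\theta_2^s=TK/2$. □

**Proof of Theorem 7.** Since $|w-\frac12|=\frac12-w+(2w-1)^+$, every $W\in\Xi$ satisfies
$$\sum_{i,j}\big|W_{ij}-\tfrac12\big|=\frac{T^2}{2}-T+\sum_j\sum_i(2W_{ij}-1)^+ .\tag{4}$$
For a given pooled matrix $V$, the choice (2) makes the columns of tied states contribute zero to the last sum, because their entries are at most $\frac12$. The column of an untied state is a column of $V$. At most one of its entries exceeds $\frac12$, so it contributes at most one, with equality exactly when it is binary. There are $T-\sum_{k\ge2}kd_{0k}$ untied states. Hence the second equation in (1) is equivalent to
$$\text{in every admissible }V,\text{ every column }h\text{ with }n_h=1\text{ is binary}.\tag{5}$$
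Necessity now follows from (3).

*Suppose no two neighboring values are both repeated.* By (3), it suffices to show that (5) forces every admissible $V$ to be binary. If not, some row $i$ of an admissible $V$ has positive entries in two columns $a<b$. Both entries are fractional, so $n_a,n_b\ge2$ by (5). Then $h=a+1$ has $n_h=1$, and $a<h<b$. By (5), some row $i'\ne i$ has $V_{i'h}=1$.

Write $c_h=\alpha c_a+(1-\alpha)c_b$ with $0<\alpha<1$, and let $e_1,\dots,e_K$ be the unit row vectors. Add $\varepsilon(e_h-\alpha e_a-(1-\alpha)e_b)$ to row $i$ and subtract it from row $i'$. For small $\varepsilon>0$ this preserves nonnegativity, all row and column sums, and $Vc$. The result is admissible but its column $h$ is not binary, contrary to (5).

*Suppose $n_a,n_{a+1}\ge2$ for some $a$.* Form $y_1$ from $y_0$ by replacing one entry $c_a$ and one entry $c_{a+1}$ by their mean. Let $\Psi$ be the segment from $y_0$ to $y_1$. Then $\theta_2^n=0$, while $y_1$ dominates $y_0$ by Theorem 3.

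Every admissible $V$ has $(Vc)_t=y_{0t}$ whenever $y_{0t}\notin\{c_a,c_{a+1}\}$. If $a>1$, the $n_1$ rows with $y_{0t}=c_1$ must therefore put all their weight in column 1, which exhausts that column. The same reasoning applies in turn to each column below $a$ and, from the top down, to each column above $a+1$. All these columns are binary. Thus (5) holds, and hence (1), although $y_0$ is inefficient. □

## Appendix 2. Two Numerical Examples

**Example 1: The nearest point decides dominance.** Let $y_0=(0,3,6)$ and $y=(s,s,8)$ with $s\in\{1,2\}$. A point of $C(y_0)$ has third entry $u\le6$, and its other entries sum to $9-u$. Its squared distance from $y$ is at least $(9-u-2s)^2/2+(8-u)^2$, with equality when its first two entries agree. This bound decreases in $u$ for $u\le6$. In both cases the nearest point is thus
$$z=(1.5,\,1.5,\,6)=\tfrac12(0,3,6)+\tfrac12(3,0,6).$$

For $s=2$ we have $y\ge z$, so $y$ dominates $y_0$ by SSD. For $s=1$, the point $z$ exceeds $y$ on $A=\{1,2\}$, where both permutations place their two lowest returns. The proof selects $r=3$, and indeed $L_y(3)=4>3=L_{y_0}(3)$.

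**Example 2: An inefficient portfolio that passes test (1).** Let $y_0=(0,0,2,2)$ and $y_1=(1,1,1,1)$, and let $\Psi$ be the segment joining them. The riskless profile $y_1$ equals $Wy_0$ for the matrix with all entries $\frac14$, so it dominates $y_0$ by SSD.

All marketed profiles have mean one, so $\theta_2^n=0$. By (4), $\theta_2^s\ge4$, and the same matrix attains this value. There are two two-way ties, so the critical value in (1) is $8-2\cdot2=4$. Test (1) therefore declares $y_0$ efficient.

The pooled test gives the correct answer. The $4\times2$ matrix with all entries $\frac12$ is admissible, so $\tilde\theta_2^s=0<4=TK/2$.

## References

Alfonsi, A., J. Corbetta, B. Jourdain. 2020. Sampling of probability measures in the convex order by Wasserstein projection. *Ann. Inst. H. Poincaré Probab. Statist.* **56**(3) 1706–1729.

Armbruster, B. 2016. A short proof of Strassen's theorem using convex analysis. arXiv:1603.00137.

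Backhoff-Veraguas, J., M. Beiglböck, G. Pammer. 2020. Weak monotone rearrangement on the line. *Electron. Comm. Probab.* **25**. arXiv:1902.05763.

Birkhoff, G. 1946. Three observations on linear algebra (in Spanish). *Univ. Nac. Tucumán Rev. A* **5** 147–151.

Fujishige, S. 1980. Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* **5**(2) 186–196.

Garcia, S. R., J. Mashreghi, M. Ptak, W. T. Ross. 2026. Unitarily invariant norms. arXiv:2609.02837.

Hardy, G. H., J. E. Littlewood, G. Pólya. 1934. *Inequalities*. Cambridge University Press, Cambridge, U.K.

Iwata, S., L. Fleischer, S. Fujishige. 2001. A combinatorial strongly polynomial algorithm for minimizing submodular functions. *J. ACM* **48**(4) 761–777.

Kuosmanen, T. 2004. Efficient diversification according to stochastic dominance criteria. *Management Sci.* **50**(10) 1390–1406.

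Marshall, A. W., I. Olkin, B. C. Arnold. 2011. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York.

Mirsky, L. 1958. Proofs of two theorems on doubly-stochastic matrices. *Proc. Amer. Math. Soc.* **9** 371–374.

Rado, R. 1952. An inequality. *J. London Math. Soc.* **27** 1–6.

Schrijver, A. 2000. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *J. Combin. Theory Ser. B* **80**(2) 346–355.

Strassen, V. 1965. The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
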